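\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cost}{\operatorname{cost}}
\def\A{\mathcal{A}}
\def\R{\mathcal{R}}
\def\S{\mathcal{S}}
\def\tpi{\tilde\pi}
\def\ada{\texttt{Adaptive}}

\begin{document}
\title{A Short Convergence Proof for Adaptive Probing Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A monitor probes one node per step in order to discover items that the nodes generate at unknown rates. Mahmoody, Kornaropoulos and Upfal showed that probing in proportion to the square roots of the estimated rates converges to the optimal memoryless schedule.

We give a short proof of this theorem, for the same algorithm and for all Bernoulli or Poisson rates, including zero. Once the generated items are fixed, every node of positive rate has a probing probability that is bounded below \emph{uniformly in time}, and the reciprocal of the bound has finite mean. The theorem then follows by dominated convergence.
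\end{abstract}

\section{Introduction}

In the \emph{Schedule Optimization} problem~\cite{mku}, each of $n$ nodes generates items at its own rate $\pi_i$, and an item stays hidden until its node is probed. The nodes may be news feeds that publish stories, or machines that report faults. Probes are scarce, and the aim is to keep the expected number of hidden items small.

When the rates are known, the best memoryless schedule probes node $i$ with probability proportional to $\sqrt{\pi_i}$. When they are not, the algorithm {\ada} of~\cite{mku} substitutes its current estimates. The main theorem of that paper~\cite[Theorem~4]{mku} says that in the limit this costs nothing. The difficulty is feedback: an underestimated node is probed rarely, and so its estimate is corrected late.

\subsection{Our Contribution}

We remove the feedback from the analysis. A probe collects everything that its node has generated so far. Hence the estimate produced by a probe at time $s$ does not depend on the earlier probes. The generated items fix in advance a table of all possible estimates, and the schedule only chooses which entries to read. We bound the whole table at once by one integrable random variable (Lemma~\ref{lem:floor}). After that, the strong law of large numbers and a geometric series finish the proof.

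The original proof starts from a lower bound $1/(n\sqrt t)$ on the probing probabilities. Since this bound decays, it goes on to estimate the rates to a shrinking accuracy $t^{-1/3}$, carries these errors through the square roots, takes a union bound over the window $[t/2,t)$, and compares expectations with and without conditioning on the resulting good event. Our proof needs none of these steps. It also avoids two restrictions implicit there: that the estimates never exceed $1$, which can fail for Poisson nodes, and that all rates are positive.

The complete proof consists of Lemma~\ref{lem:series} and Section~\ref{sec:ada}. Section~\ref{sec:ext} treats several probes per step, a change of rates, and the speed of convergence.

\section{Related Work}

The closest work is~\cite{mku}, to which the model, the algorithm and the theorem are due. We know of no other proof of the theorem. From~\cite{mku} we keep the reduction to the time since the last probe, the use of a Chernoff bound, and a bound of order $1/\sqrt t$ on the probing probabilities, which we need only for nodes of rate zero.

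\emph{Periodic Scheduling} with known rates is much older. The square-root rule and the associated lower bounds appear in work on teletext, maintenance and broadcast disks~\cite{aw,agh,bbns}. Factor-two guarantees for memoryless schedules are proved in~\cite{cohen,kadota}. Section~\ref{sec:static} recalls these arguments and claims no novelty.

\emph{Web Crawling} with unknown rates is studied in~\cite{upadhyay,apt}. There a visit reveals only whether a page has changed, so the data depend on the visiting times. Here a probe reveals the full count, and our proof relies on this.

In \emph{Adaptive Experimental Design} it is standard to show that every option is sampled infinitely often and then apply the strong law~\cite{mpg,hz}. Lemma~\ref{lem:limit} follows this pattern. Controlling expectations through the last time at which a sample mean is inaccurate is also a known device; see Lai~\cite{lai} and Qin and Russo~\cite{qr}. We use it to bound the probing probabilities at all times simultaneously.

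\section{Model and Problem Definition}

Node $i\in\{1,\dots,n\}$ generates $X_i(s)$ items at step $s=0,1,\dots$. These variables are independent, and for each $i$ they have a common Bernoulli or Poisson distribution with mean $\pi_i\ge0$. We write $X$ for the whole array and call $\pi$ the \emph{generating vector}. We assume $\pi\ne0$, since otherwise there are no items and nothing to prove.

\begin{definition}[Schedule]
A \emph{$c$-schedule} probes at most $c$ nodes at each step $t\ge1$, chosen using its past observations and random coins independent of $X$. A probe at step $t$ discovers all items generated at that node before step $t$. A schedule is \emph{memoryless} if its probes are independent draws from a fixed distribution $p$.
\end{definition}

\begin{definition}[Cost and Convergence]
Let $Q_i^\S(t)$ count the undiscovered items at node $i$ at the start of step $t$ under schedule $\S$, and let $Q^\S(t)=\sum_iQ_i^\S(t)$. Put
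\[
\cost(\S,\pi)=\lim_{t\to\infty}\frac1t\sum_{s=1}^t\E{Q^\S(s)}.
\]
Schedule $\S$ \emph{converges} to $\S'$ if $\E{Q^\S(t)}-\mathbb{E}[Q^{\S'}(t)]\to0$ for every $\pi$.
\end{definition}

We omit the superscript when the schedule is clear. Let $L_i(t)$ be the last step before $t$ at which node $i$ was probed, or $0$ if there is none, and let $\tau_i(t)=t-L_i(t)$. The following identity is used in~\cite{mku}. We check that it holds for schedules that react to their observations.

\begin{lemma}\label{lem:series}
For every schedule,
\begin{equation}\label{eq:series}
\E{Q_i(t)}=\pi_i\sum_{k\ge0}\pr{\tau_i(t)>k}=\pi_i\,\E{\tau_i(t)}.
\end{equation}
\end{lemma}
\begin{proof}
We have $Q_i(t)=\sum_{s=0}^{t-1}X_i(s)\ind{L_i(t)\le s}$. The time of the first probe of $i$ after step $s$ is chosen without seeing $X_i(s)$, so the two factors in each term are independent. Take expectations and put $k=t-1-s$. \qed
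\end{proof}

\section{Results}

We first recall the optimal memoryless schedule, then prove that {\ada} converges to it, and end with three extensions. Throughout,
\[
Z=\sum_i\sqrt{\pi_i},\qquad p_i^*=\sqrt{\pi_i}/Z .
\]
We write $\R^c$ for the memoryless schedule that makes $c$ draws from $p^*$ per step, and $\R=\R^1$.

\subsection{On the Optimal Memoryless Schedule}\label{sec:static}

A memoryless 1-schedule $p$ has $\pr{\tau_i(t)>k}=(1-p_i)^k$ for $k<t$. By~\eqref{eq:series}, its expected number of undiscovered items tends to $\sum_{i:\pi_i>0}\pi_i/p_i$. By Cauchy--Schwarz this is at least $Z^2$, with equality for $p=p^*$. So $\R$ is an optimal memoryless 1-schedule, and
\begin{equation}\label{eq:R}
\E{Q^\R(t)}\longrightarrow Z^2 .
\end{equation}
The next fact explains why $\R^c$ is a good target. It is not used in the convergence proof.

\begin{proposition}\label{prop:two}
The cost of $\R^c$ is at most twice that of any $c$-schedule.
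\end{proposition}
\begin{proof}
Let $\Pi=\sum_i\pi_i$ and $\lambda=Z/c$. Under any $c$-schedule, each sequence $\tau_i(1),\dots,\tau_i(t)$ splits into runs $1,2,\dots,\ell$, and all nodes together have at most $ct+n$ runs. A run of node $i$ contributes
\[
\pi_i\ell(\ell+1)/2\ \ge\ (\lambda\sqrt{\pi_i}+\pi_i/2)\,\ell-\lambda^2/2
\]
to $\sum_{s\le t}\sum_i\pi_i\tau_i(s)$. Summing and using~\eqref{eq:series}, the cost is at least $\lambda Z+\Pi/2-c\lambda^2/2=(\Pi+Z^2/c)/2$. On the other hand, $(1-p)^c\le1/(1+cp)$ gives
\[
\cost(\R^c,\pi)=\sum_{i:\pi_i>0}\frac{\pi_i}{1-(1-p_i^*)^c}\le\Pi+Z^2/c .
\]
\qed
\end{proof}

\subsection{On the Convergence of the Adaptive Algorithm}\label{sec:ada}

\paragraph{Algorithm {\ada}~\cite{mku}.}
Start with $\tpi=(1,\dots,1)$. At each step $t=1,2,\dots$:
\begin{enumerate}
\item Probe a node $\A(t)$ drawn from the distribution $p_i(t)=\sqrt{\tpi_i}\big/\sum_j\sqrt{\tpi_j}$.
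\item For $i=\A(t)$, set $\tpi_i\leftarrow\max(1,c_i)/t$, where $c_i$ counts all items discovered at $i$ so far.
\end{enumerate}

\begin{theorem}[{\cite[Theorem~4]{mku}}]\label{thm:main}
For every generating vector, $\E{Q^\A(t)}\to Z^2$. Hence $\A$ converges to $\R$, and $\cost(\A,\pi)=\cost(\R,\pi)$.
\end{theorem}

Let $N_i(s)=X_i(0)+\dots+X_i(s-1)$, and define the table
\[
a_i(0)=1,\qquad a_i(s)=\frac{\max(1,N_i(s))}{s}\quad(s\ge1).
\]
It depends on $X$ alone, and the estimate in use at step $t$ is $\tpi_i(t)=a_i(L_i(t))$. We need two lemmas.

\begin{lemma}\label{lem:floor}
There is a random variable $K\ge1$, determined by $X$ and with all moments finite, such that for all $t\ge1$,
\[
p_i(t)\ge\frac1{nK}\quad\text{if }\pi_i>0,
\qquad\qquad
p_j(t)\ge\frac1{n\sqrt{Kt}}\quad\text{for every }j.
\]
\end{lemma}
\begin{proof}
Fix $\gamma\ge1$ such that all positive rates lie in $[1/\gamma,\gamma]$. Let $T$ be the least positive integer such that
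\[
\pi_js/2\le N_j(s)\le2\pi_js\qquad\text{for all $j$ and all $s\ge T$.}
\]
Nodes of rate zero satisfy this trivially. By the Chernoff bound~\cite{mu}, a binomial or Poisson variable with mean $\mu$ falls outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. Thus $\pr{T>m}\le2n\sum_{s\ge m}e^{-s/(8\gamma)}$, and $K=2\gamma T$ has all moments finite.

For $s\ge1$ we have $N_j(s)\le N_j(sT)\le Ks$, so every entry of the table is at most $K$. If $\pi_i>0$, then $a_i(s)\ge1/T$ for $s<T$ and $a_i(s)\ge\pi_i/2$ for $s\ge T$, so $a_i(s)\ge1/K$ for all $s$. Finally, $\tpi_j(t)\ge1/t$ for every $j$. Substitute these bounds into the definition of $p(t)$. \qed
\end{proof}

The coins are independent of $X$. So if we condition on $X$, then $K$ becomes a constant, while $\A(t)$, given the earlier probes, is still distributed as $p(t)$.

\begin{lemma}\label{lem:limit}
Almost surely, every node is probed infinitely often and $p(t)\to p^*$.
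\end{lemma}
\begin{proof}
Given $X$, the probability that node $j$ is never probed from step $m$ on is at most $\prod_{t\ge m}\bigl(1-1/(n\sqrt{Kt})\bigr)=0$. Hence $L_j(t)\to\infty$ almost surely. By the strong law of large numbers, $a_j(s)\to\pi_j$ almost surely. So $\tpi_j(t)=a_j(L_j(t))\to\pi_j$ for all $j$, and $p(t)\to p^*$. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Nodes of rate zero hold no items, so fix $i$ with $\pi_i>0$. We pass to the limit term by term in the series~\eqref{eq:series}. Write $b_k(t)=\pr{\tau_i(t)>k}$. Then $b_0(t)=1$, and by Lemma~\ref{lem:limit} and bounded convergence,
\begin{equation}\label{eq:step}
b_{k+1}(t+1)=\E{\ind{\tau_i(t)>k}\,(1-p_i(t))}=(1-p_i^*)\,b_k(t)+o(1).
\end{equation}
By induction on $k$, $b_k(t)\to(1-p_i^*)^k$ as $t\to\infty$.

The event $\tau_i(t)>k$ requires $k<t$ and that the probes at steps $t-k,\dots,t-1$ all miss $i$. Conditioning on $X$ and applying Lemma~\ref{lem:floor}, we get
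\begin{equation}\label{eq:dom}
b_k(t)\le\E{\Bigl(1-\frac1{nK}\Bigr)^k}.
\end{equation}
The right side does not depend on $t$, and its sum over $k\ge0$ is $n\E{K}<\infty$. By dominated convergence,
\[
\E{Q_i^\A(t)}=\pi_i\sum_{k\ge0}b_k(t)\ \longrightarrow\ \pi_i\sum_{k\ge0}(1-p_i^*)^k=Z\sqrt{\pi_i}.
\]
Summing over $i$ gives $\E{Q^\A(t)}\to Z^2$. By~\eqref{eq:R}, $\A$ converges to $\R$. The averages of a convergent sequence have the same limit, so both costs equal $Z^2$. \qed

\subsection{On Extensions of the Theorem}\label{sec:ext}

The first two extensions are stated in~\cite{mku} without detailed proof.

\paragraph{Several Probes per Step.}
Let $\A^c$ make $c$ independent draws from $p(t)$ and update each probed node. A step now misses node $i$ with probability $(1-p_i(t))^c\le1-p_i(t)$, so the lemmas and~\eqref{eq:dom} are unchanged. In~\eqref{eq:step}, the factors $1-p_i(t)$ and $1-p_i^*$ are raised to the power $c$. Thus $b_k(t)\to(1-p_i^*)^{ck}$, and $\A^c$ converges to $\R^c$. By Proposition~\ref{prop:two}, its cost is at most twice the optimum.

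\paragraph{A Change of Rates.}
Suppose that the rates take arbitrary fixed values before some step $t_0$ and equal $\pi$ from then on. Obtain $X'$ from $X$ by resampling the steps before $t_0$ with rates $\pi$. Let $K'$ be the variable of Lemma~\ref{lem:floor} for $X'$, and let $D$ count the items before $t_0$ in both arrays. Corresponding entries of the two tables differ by a factor of at most $1+D$. Hence Lemmas~\ref{lem:floor} and~\ref{lem:limit} hold with $K=(1+D)K'$, conditioning now on both arrays.

The items generated before $t_0$ are all eventually found, so they contribute $o(1)$ to $\E{Q(t)}$ by dominated convergence. The later items contribute the terms of~\eqref{eq:series} with $k<t-t_0$, whose sum has the same limit as before. So {\ada} converges to the optimal memoryless schedule for the new rates.

\paragraph{Speed of Convergence.}
Although our proof tracks no error terms, the bound~\eqref{eq:dom} also yields a rate. Constants below depend on $\pi$.

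\begin{proposition}
If all rates are positive, then $\E{Q^\A(t)}=Z^2+O(t^{-1/2})$.
\end{proposition}
\begin{proof}
Let $M_j(t)=1+\pi_j+\max_{s\le t}|N_j(s)-\pi_js|$. Doob's inequality bounds the second moment of the maximum by $4\operatorname{Var}N_j(t)$, so $\E{M_j(t)^2}=O(t)$. By~\eqref{eq:dom} and $\E{K^4}<\infty$, we have $\E{\tau_j(t)^4}=O(1)$. Moreover,
\[
|\tpi_j(t)-\pi_j|\le\frac{M_j(t)}{\max(1,L_j(t))}\le\frac{2M_j(t)\tau_j(t)}{t},
\]
because $t=L_j(t)+\tau_j(t)$ and $\tau_j(t)\ge1$. The map $\tpi\mapsto p_i$ is bounded, and is differentiable at $\pi$, so $|p_i(t)-p_i^*|\le C\sum_j|\tpi_j(t)-\pi_j|$ for a constant $C$. H\"older's inequality with exponents $2,4,4$ now gives $\E{|p_i(t)-p_i^*|\,\tau_i(t)}=O(t^{-1/2})$.

Put $e(t)=\E{\tau_i(t)}-1/p_i^*$. From $\E{\tau_i(t+1)}=1+\E{(1-p_i(t))\tau_i(t)}$ we obtain $e(t+1)=(1-p_i^*)e(t)+O(t^{-1/2})$. Hence $e(t)=O(t^{-1/2})$, and~\eqref{eq:series} completes the proof. \qed
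\end{proof}

\end{document}
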